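\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\NE}{\mathrm{NE}}

\title{Sharing a Rebate Pool: Equilibrium, Collusion and Optimal Contracts in Auction Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mastrolia and Xu give an implicit condition for a rebate contract to induce a Nash equilibrium between two market makers in a batch auction. We study their model with $n\ge2$ risk-neutral makers, pure strategies and payments of either sign. We prove that every square-integrable total rebate can be divided, with exact budget balance, so that the game has an equilibrium which maximizes the makers' joint payoff and from which no coalition gains by deviating. For exponential market impact, the equilibrium outcome is unique if order intensities are bounded away from zero, or if buyers and sellers react to the same weighted sum of spreads. In the second case each maker secures his equilibrium payoff whatever the others do. By contrast, when two makers have exponential impact on the same investor flow, the divisions that admit any equilibrium are nowhere dense in $L^2$. We then solve the exchange's problem for any positive continuous impact. Its Hamilton--Jacobi--Bellman equation has a classical solution, and an optimal total rebate is the fee revenue, minus the squared mispricing, plus a constant. If the exchange may select the equilibrium, contracts written on the closing book alone approach the same value.
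\end{abstract}

\section{Introduction}

Batch auctions collect orders over a period and execute them at one price. They have been proposed as a remedy for the race for speed in continuous markets \cite{BCS}. The quality of the clearing price depends on market makers, whose effort the exchange does not control. The exchange can, however, pay them rebates. It must then decide how much to pay in total and how to divide that amount. This paper answers both questions in the continuous-time auction model of Mastrolia and Xu \cite{MX}.

\subsection{Rebates and competition between market makers}

Make-take fees were treated as a principal-agent problem in \cite{EMRT}, and with several makers in \cite{BPR}. The recent work \cite{CDGR} designs rebates when the exchange monitors the maker's actions. For auctions, \cite[Theorem 1]{MX} states that a contract induces a Nash equilibrium exactly when it has a representation whose sensitivities make an instantaneous fixed-point problem solvable. Characterizations of this kind appear in \cite{EP} and, with jumps, in \cite{HS}, where the fixed point is assumed to exist and to be unique. That assumption fails in the auction model. Existence is delicate even in Brownian games; see \cite{FdR,Wang}.

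The characterization does not say which budgets can support an equilibrium, or whether the equilibrium can be made unique. The symmetric contracts exhibited in \cite{MX} determine only the sum of the spreads, and the exchange is assumed to choose among equilibria. The optimal contract in \cite[Theorem 2]{MX} is conditional on a smooth solution of a Hamilton--Jacobi--Bellman (HJB) equation and on an admissible minimizer. Existence is addressed there only in the viscosity sense, on a bounded domain and under a Lipschitz assumption.

\subsection{Budget balance and collusion}

Dividing a given total is a partnership problem. Budget balance and efficiency are incompatible in the deterministic model of \cite{Hol}. Conditions that reconcile them under random output are given in \cite{LM,RR}, and \cite{CG} obtains an efficient Markov equilibrium in dynamic contribution games. Ma \cite{Ma} removes unwanted equilibria by asking agents for reports. The closest results to our uniqueness theorem are those of Cs\'oka \cite{Cs1,Cs2} and Cs\'oka, Liu, Rodivilov and Teytelboym \cite{CLRT}. Their mechanisms, also based on reports, give each agent a guaranteed utility, and the guarantees add up to the efficient total. We borrow that idea. In the auction there are no reports, and the investor flows depend nonlinearly on the hidden actions of all makers at once.

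\paragraph{Contributions.}
As in \cite{MX}, makers are risk neutral, strategies are pure and payments may be negative.
\begin{itemize}
\item \textbf{Every pool supports an efficient equilibrium} (Theorem \ref{thm:main}). Any square-integrable total rebate has a division with an efficient equilibrium from which no coalition gains by deviating. Under Assumption (H) below, which covers the exponential specification of \cite{MX}, the equilibrium outcome is unique if intensities are bounded away from zero or if both investor flows depend on the same weighted sum of spreads. The second case includes the model calibrated in \cite{MX}, and there each maker's payoff is guaranteed.
\item \textbf{Most divisions have no equilibrium} (Theorem \ref{thm:thin}). Under (H), if two makers affect the same investor flow, the contracts with an equilibrium are nowhere dense in $L^2$, even within a fixed pool.
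\item \textbf{The closing book nearly suffices} (Theorem \ref{thm:book}). For any given accuracy, one explicit function of the closing book has an equilibrium close to every strategy profile.
\item \textbf{The exchange's problem is solved} (Theorem \ref{thm:exchange}). We obtain a classical solution and an optimal contract without verification hypotheses. The equation has $n+4$ space variables: six for two makers, against eleven in the reduced equation of \cite{MX}.
\end{itemize}

We use the representation of contracts from \cite{CPT,EP,MX}. That a risk-neutral agent can be given first-best incentives is classical \cite{HR}. The main new step is the division in Lemma \ref{lem:split}. Under (H), the efficient spreads can be chosen so that all but at most two lie at an endpoint of their range. The distance to an endpoint is affine, so it can be charged through the maker's own quote and paid to the competitor whom it affects.

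Section \ref{sec:model} presents the model. Section \ref{sec:game} studies the game between makers and Section \ref{sec:exchange} the problem of the exchange. Three technical lemmas are proved in the appendix.

\section{The auction market model}\label{sec:model}

\subsection{The auction market}

Fix $n\ge2$, positive constants $T,\sigma,\lambda_0,m,P_0,K^0,\dots,K^n$, and $0\le\lambda_-\le\lambda_0\le\lambda_+<\infty$. The efficient price is $P^*=P_0+\sigma W^0$.

\paragraph{Auction makers.}
Maker $i\in\{1,\dots,n\}$ quotes $P^i=P_0+\sigma W^i$. At each jump of a counting process $N^i$ he submits the demand schedule $x\mapsto K^i(P^i_t-x)$. He controls the drift $\mu^i\in[-m,m]$ of his quote, called his spread, and the intensity $\lambda^i\in[\lambda_-,\lambda_+]$ of $N^i$. His running cost is $c(\lambda^i)=\frac12(\lambda^i-\lambda_0)^2$. We set $X^i_t=\int_0^tP^i_s\,dN^i_s$ and $\M=[-m,m]^n$.

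\paragraph{Investors.}
Buyers ($s=a$) and sellers ($s=b$) pay a fee $d\ge0$ per share. They arrive at rate $\eta h^s(\mu)$, where $\eta=\lambda_0\iota(d)$ and $\iota(d)\in(0,1]$. The impact functions $h^s:\M\to(0,\infty)$ are continuous, with $h^s(0)=1$. Each arrival carries a mark $e=(v,A)\in(0,\bar v]\times[0,1]$ with law $\nu^s$, under which $A$ is uniform and independent of $v$. The volume left after cancellation is
\[
r_t(e)=v\mathbf 1_{\{A\le\theta(T-t)\}},
\]
where $\theta\ge0$ is continuous and $\theta(0)\ge1$. The cumulated volumes are $X^a$ and $X^b$.

\paragraph{Clearing price.}
The book also contains a standing schedule $K^0(P_0-x)$. The clearing price and the trading gain of maker $i$ are
\[
P^{cl}=\frac{X^a_T-X^b_T+K^0P_0+\sum_iK^iX^i_T}{K^0+\sum_iK^iN^i_T},\qquad
g^i=K^i(P^{cl}-P^*_T)(P^{cl}N^i_T-X^i_T).
\]
Both are functions of the \emph{closing book} $(X^a_T,X^b_T,P^*_T,(X^i_T,N^i_T)_{i\le n})$.

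\begin{remark}
For $n=2$ this is the model of \cite{MX}, with two conventions made explicit. We keep throughout the standing schedule used in their verification theorem and numerical study. We also take the marks to be i.i.d.\ and revealed on arrival, so that $X^a,X^b$ are adapted.
\end{remark}

The next assumption is used only where it is stated.

\medskip\noindent\textbf{(H)} For $s\in\{a,b\}$, $h^s(\mu)=\chi^s(w^s\cdot\mu)$, where $w^s\in\R^n$ and $\chi^s$ is $C^1$ and strictly convex.

\medskip\noindent
The exponential specification of \cite{MX} has $\chi^a(x)=e^{-x}$ and $\chi^b(x)=e^x$. Their symmetric example and their numerical study have $w^a=w^b$.

\subsection{Mathematical framework}

Fix $d$. Under $\PP^0$, let $W^0,\dots,W^n$ be Brownian motions, $N^1,\dots,N^n$ Poisson processes of rate $\lambda_0$, and $N^a,N^b$ Poisson measures of intensities $\eta\,dt\,\nu^s(de)$, all independent. They generate the augmented filtration $(\F_t)$. A tilde on $N$ denotes compensation under $\PP^0$, and $L^2=L^2(\F_T,\PP^0)$. Since $K^0>0$, the $g^i$ have moments of all orders. Constants $C$ may change from line to line.

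A \emph{sensitivity} is a vector $Z=(z^0,\dots,z^n,u^1,\dots,u^n,u^a,u^b)$ with $z^j,u^j\in\R$ and $u^s\in L^2(\nu^s)$. Its norm is given by $|Z|^2=\sum_j|z^j|^2+\lambda_0\sum_j|u^j|^2+\eta\sum_s\int|u^s|^2d\nu^s$. Let $\mathbb H$ be the space of predictable sensitivity processes with $\E^0\int_0^T|Z_t|^2dt<\infty$, and set
\[
I_t(Z)=\sum_{j=0}^n\int_0^tz^j\,dW^j+\sum_{j=1}^n\int_0^tu^j\,d\tilde N^j+\sum_{s=a,b}\int_0^t\!\!\int u^s\,d\tilde N^s .
\]
Then $I_T$ is an isometry from $\mathbb H$ into $L^2$.

A \emph{profile} $\alpha=(\mu^i,\lambda^i)_{i\le n}\in\mathcal A$ is a predictable process with values in $([-m,m]\times[\lambda_-,\lambda_+])^n$. It defines $d\PP^\alpha=L^\alpha_Td\PP^0$, where $L^\alpha$ is the stochastic exponential of $I(Z)$ for $z^0=0$, $z^j=\mu^j/\sigma$, $u^j=\lambda^j/\lambda_0-1$ and $u^s=h^s(\mu)-1$. These integrands are bounded, so $L^\alpha$ is a martingale and $\sup_\alpha\|L^\alpha_T\|_{L^2}<\infty$. By Girsanov's theorem, the drifts and intensities under $\PP^\alpha$ are those described above.

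Let $\zeta^\alpha$ be the first time at which some $N^j$, $j\le n$, jumps while $\lambda^j=0$. Then $\{L^\alpha_t>0\}=\{t<\zeta^\alpha\}$. Thus, for adapted processes, ``$dt\otimes\PP^\alpha$-a.e.'' means ``$dt\otimes\PP^0$-a.e.\ on $\{t<\zeta^\alpha\}$''. If $\lambda_->0$, all the measures are equivalent.

For $q=(q_1,\dots,q_n,q_a,q_b)\in\R^{n+2}$ and a sensitivity $Z$, put
\[
f_q(\mu)=\sum_jq_j\mu^j+q_ah^a(\mu)+q_bh^b(\mu),\qquad
q(Z)=\Big(\frac{z^1}\sigma,\dots,\frac{z^n}\sigma,\ \eta\!\int\! u^ad\nu^a,\ \eta\!\int\! u^bd\nu^b\Big).
\]
Let $Z[q]$ be the sensitivity with $z^j=\sigma q_j$ for $j\ge1$, $u^s\equiv q_s/\eta$, and all other entries zero, so that $q(Z[q])=q$. For an action $a=(\mu,\lambda)$, define
\[
b(Z,a)=f_{q(Z)}(\mu)-f_{q(Z)}(0)+\sum_{j=1}^nu^j(\lambda^j-\lambda_0).
\]
This is linear in $Z$, and $|b(Z,a)|\le C|Z|$.

\begin{lemma}\label{lem:bsde}
\emph{(a)} Let $\Gamma\in L^2$. Let $f(t,Z)$ be predictable and uniformly Lipschitz in $Z$, with $f(\cdot,0)$ bounded. There is a unique $(y,Z)\in\R\times\mathbb H$ such that $\Gamma=y+I_T(Z)-\int_0^Tf(t,Z_t)dt$.

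\emph{(b)} For $Z\in\mathbb H$ and $\alpha\in\mathcal A$, $\E^\alpha[I_T(Z)]=\E^\alpha\int_0^Tb(Z_t,\alpha_t)dt$.
\end{lemma}

\begin{proof}
Part (a) is the well-posedness theorem for Lipschitz backward equations with jumps \cite{TL,BBP}. For (b), $I(Z)-\int b(Z,\alpha)dt$ is a local $\PP^\alpha$-martingale. By Cauchy--Schwarz, $\E^\alpha\big[[I(Z)]_T^{1/2}\big]\le\|L^\alpha_T\|_{L^2}\|Z\|_{\mathbb H}$. It is therefore a martingale by the Burkholder--Davis--Gundy inequality.
\end{proof}

\section{Rebate design: the game between auction makers}\label{sec:game}

A \emph{contract} is a vector $\xi\in(L^2)^n$, and its \emph{pool} is $\sum_i\xi^i$. This class contains that of \cite{MX}, because $\PP^0=\PP^\alpha$ for $\alpha\equiv(0,\lambda_0)$. Maker $i$ obtains
\[
V^i(\xi,\alpha)=\E^\alpha\Big[g^i+\xi^i-\int_0^Tc(\lambda^i_t)dt\Big].
\]
We write $\alpha\in\NE(\xi,d)$ if $V^i(\xi,(\beta^i,\alpha^{-i}))\le V^i(\xi,\alpha)$ for all $i$ and $\beta^i$. Participation constraints enter in Section \ref{sec:exchange}.

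\subsection{Best responses}

Set $F^i(Z,a)=b(Z,a)-c(\lambda^i)$. By Lemma \ref{lem:bsde}(a), each pair $(\xi,\alpha)$ has a unique representation
\begin{equation}\label{eq:rep}
\xi^i=y^i-g^i+I_T(Z^i)-\int_0^TF^i(Z^i_t,\alpha_t)dt,\qquad (y^i,Z^i)\in\R\times\mathbb H .
\end{equation}
By Lemma \ref{lem:bsde}(b), for every $\beta\in\mathcal A$,
\begin{equation}\label{eq:gap}
V^i(\xi,\beta)=y^i+\E^\beta\int_0^T\big[F^i(Z^i_t,\beta_t)-F^i(Z^i_t,\alpha_t)\big]dt .
\end{equation}
The next lemma is the characterization of \cite[Theorem 1]{MX}, in the form that we need.

\begin{lemma}\label{lem:nash}
If $\alpha\in\NE(\xi,d)$, then $dt\otimes\PP^\alpha$-a.e., $\alpha_t$ is a Nash equilibrium of the static game with payoffs $F^i(Z^i_t,\cdot)$. Conversely, if this holds $dt\otimes\PP^0$-a.e., then $\alpha\in\NE(\xi,d)$.
\end{lemma}

\begin{proof}
The converse follows from \eqref{eq:gap}. Let $\alpha\in\NE(\xi,d)$. Choose a predictable static best response $(\hat\mu,\hat\lambda)$ of maker $i$, and let $\Delta_t\ge0$ be its gain over $\alpha^i_t$. Let $\beta$ be the profile in which $i$ deviates to $(\hat\mu,(\hat\lambda+\lambda^i)/2)$. The function $F^i$ is additively separable in $\mu$ and $\lambda$, and concave in $\lambda^i$. So the integrand in \eqref{eq:gap} is at least $\Delta_t/2$, and $\Delta=0$ a.e.\ on $\{t<\zeta^\beta\}$. Finally, $\zeta^\beta\ge\zeta^\alpha$.
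\end{proof}

\subsection{Nash equilibrium for a given pool}

The \emph{joint value} of a pool $B\in L^2$ is
\[
\mathcal V(B)=\sup_{\alpha\in\mathcal A}\mathcal J(B,\alpha),\qquad
\mathcal J(B,\alpha)=\E^\alpha\Big[B+\sum_ig^i-\sum_i\int_0^Tc(\lambda^i_t)dt\Big].
\]
A profile that attains it is called \emph{efficient}. We first divide the instantaneous payoff from the spreads. The proof is in Appendix \ref{app:split}.

\begin{lemma}[Static division]\label{lem:split}
There are Borel maps $q\mapsto\mu^*\in\arg\max_{\M}f_q$ and $q\mapsto q^i\in\R^{n+2}$, with $\sum_iq^i=q$ and $|q^i|\le C(1+|q|)$, such that the functions $S^i=f_{q^i}-f_{q^i}(\mu^*)$ have the following properties.
\begin{itemize}
\item[(a)] For each set $\mathcal C$ of makers, $\sum_{i\in\mathcal C}S^i(\mu)\le0$ whenever $\mu^j=\mu^{*j}$ for all $j\notin\mathcal C$.
\item[(b)] Assume \emph{(H)}. If $\mu$ is a Nash equilibrium of the game on $\M$ with payoffs $f_{q^i+\delta^i}$, then $|S^i(\mu)|\le C|\delta|$ for all $i$, with $C$ independent of $q$. If $\delta=0$, then $\mu=\mu^*$.
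\item[(c)] Assume \emph{(H)} with $w^a,w^b$ linearly dependent. Then $S^i(\mu^{*i},\mu^{-i})\ge0$ for all $i$ and $\mu$. Equality holds for every $i$ only if $\mu=\mu^*$.
\end{itemize}
\end{lemma}

\begin{theorem}[Division of an arbitrary pool]\label{thm:main}
Let $d\ge0$, $B\in L^2$, and $y\in\R^n$ with $\sum_iy^i=\mathcal V(B)$. There are a contract $\xi$ with $\sum_i\xi^i=B$ a.s.\ and an efficient profile $\alpha^*$ with $V^i(\xi,\alpha^*)=y^i$ such that the following hold.
\begin{itemize}
\item[(i)] For every coalition $\mathcal C$ and every $\beta\in\mathcal A$ with $\beta^j=\alpha^{*j}$ for $j\notin\mathcal C$,
\[
\sum_{i\in\mathcal C}V^i(\xi,\beta)\le\sum_{i\in\mathcal C}y^i .
\]
In particular $\alpha^*\in\NE(\xi,d)$.
\item[(ii)] If \emph{(H)} holds and $\lambda_->0$, then $\alpha^*$ is the only Nash equilibrium, up to $dt\otimes\PP^0$-null sets.
\item[(iii)] If \emph{(H)} holds with $w^a,w^b$ linearly dependent, then, for any $\lambda_-\ge0$,
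\[
V^i(\xi,(\alpha^{*i},\beta^{-i}))\ge y^i\qquad\text{for all }i\text{ and }\beta\in\mathcal A .
\]
Moreover, every Nash equilibrium $\beta$ satisfies $\PP^\beta=\PP^{\alpha^*}$ and $\beta=\alpha^*$, $dt\otimes\PP^{\alpha^*}$-a.e.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the efficient profile.}
Let $F(Z,a)=b(Z,a)-\sum_ic(\lambda^i)$ and $H(Z)=\max_aF(Z,a)$. Since $H$ is Lipschitz, Lemma \ref{lem:bsde} gives $(y_0,Z)$ with
\begin{equation}\label{eq:teambsde}
B+\sum_ig^i=y_0+I_T(Z)-\int_0^TH(Z_t)dt,
\end{equation}
and, for every $\beta\in\mathcal A$,
\begin{equation}\label{eq:team}
\mathcal J(B,\beta)=y_0-\E^\beta\int_0^T\big[H(Z_t)-F(Z_t,\beta_t)\big]dt .
\end{equation}
Apply Lemma \ref{lem:split} to $q(Z_t)$. This gives predictable $\mu^*_t$, $q^i_t$ and $S^i_t$. Let $\lambda^{*i}_t$ be the projection of $\lambda_0+u^i_t$ on $[\lambda_-,\lambda_+]$, where $u^i$ is the $N^i$-component of $Z$. For $\lambda\in[\lambda_-,\lambda_+]$,
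\begin{equation}\label{eq:Q}
Q^i_t(\lambda):=u^i_t(\lambda-\lambda^{*i}_t)-c(\lambda)+c(\lambda^{*i}_t)\le-\tfrac12(\lambda-\lambda^{*i}_t)^2 .
\end{equation}
So $\alpha^*_t=(\mu^*_t,\lambda^*_t)$ maximizes $F(Z_t,\cdot)$. By \eqref{eq:team}, $\alpha^*$ is efficient and $y_0=\mathcal V(B)$.

\emph{Step 2: the contract.}
For $i\ge2$, let $Z^i_t$ be $Z[q^i_t]$ with its $N^i$-component replaced by $u^i_t$. Let $Z^1=Z-\sum_{i\ge2}Z^i$. For every $i$ we have $Z^i\in\mathbb H$ and $q(Z^i)=q^i$. For $j\le n$, the $N^j$-component of $Z^i$ is $u^i\mathbf 1_{\{j=i\}}$.

Define $\xi$ by \eqref{eq:rep} with $\alpha=\alpha^*$. Since $\sum_iF^i(Z^i,\alpha^*)=H(Z)$, equation \eqref{eq:teambsde} gives $\sum_i\xi^i=B$. For $\beta=(\mu,\lambda)$, identity \eqref{eq:gap} becomes
\begin{equation}\label{eq:pay}
V^i(\xi,\beta)=y^i+\E^\beta\int_0^T\big[S^i_t(\mu_t)+Q^i_t(\lambda^i_t)\big]dt .
\end{equation}
Lemma \ref{lem:split}(a) and \eqref{eq:Q} now give (i).

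\emph{Step 3: proof of (ii).}
Let $\beta=(\mu,\lambda)\in\NE(\xi,d)$. Write the representation of $(\xi,\beta)$ as $(y^i+\delta y^i,Z^i+\delta Z^i)$. By Lemma \ref{lem:nash} and $\lambda_->0$, the following holds $dt\otimes\PP^0$-a.e.: $\mu_t$ is an equilibrium for the payoffs $f_{q^i_t+q(\delta Z^i_t)}$, and $\lambda^i_t$ maximizes $Q^i_t$ plus a linear function of slope at most $C|\delta Z_t|$ in absolute value. Comparing $\lambda^i_t$ with $\lambda^{*i}_t$ gives $-C|\delta Z_t|\le Q^i_t(\lambda^i_t)\le0$. Together with Lemma \ref{lem:split}(b), this shows that
\[
\phi^i_t:=b(\delta Z^i_t,\beta_t)+S^i_t(\mu_t)+Q^i_t(\lambda^i_t)\quad\text{satisfies}\quad|\phi_t|\le C|\delta Z_t| ,
\]
with a deterministic constant $C$. Subtracting the two representations of $\xi$ shows that $\delta Y_t=\delta y+I_t(\delta Z)-\int_0^t\phi_sds$ vanishes at $T$. By It\^o's formula,
\[
\E^0|\delta Y_t|^2+\E^0\!\int_t^T\!|\delta Z_s|^2ds=2\E^0\!\int_t^T\!\delta Y_s\cdot\phi_s\,ds
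\le\E^0\!\int_t^T\!\Big(2C^2|\delta Y_s|^2+\tfrac12|\delta Z_s|^2\Big)ds .
\]
Gronwall's lemma gives $\delta Y=0$ and $\delta Z=0$. Then $\mu=\mu^*$ by Lemma \ref{lem:split}(b), and $\lambda=\lambda^*$ by \eqref{eq:Q}.

\emph{Step 4: proof of (iii).}
The guarantee follows from \eqref{eq:pay} and Lemma \ref{lem:split}(c). Let $\beta=(\mu,\lambda)\in\NE(\xi,d)$. Then
\[
y^i\le V^i(\xi,(\alpha^{*i},\beta^{-i}))\le V^i(\xi,\beta),\qquad\sum_iV^i(\xi,\beta)\le\sum_iy^i ,
\]
so all these are equalities. Summing \eqref{eq:pay} and using \eqref{eq:Q}, we get $\lambda=\lambda^*$ a.e.\ on the predictable set $\{t\le\zeta^\beta\}$. A predictable $dt\otimes\PP^0$-null set a.s.\ contains no arrival time. Hence $\beta$, $\alpha^*$ and the profiles $(\alpha^{*i},\beta^{-i})$ all have the same time $\zeta$.

The equality $V^i(\xi,(\alpha^{*i},\beta^{-i}))=y^i$ now gives $S^i_t(\mu^{*i}_t,\mu^{-i}_t)=0$ a.e.\ on $\{t\le\zeta\}$, for each $i$. By Lemma \ref{lem:split}(c), $\mu=\mu^*$ there. Therefore $L^\beta=L^{\alpha^*}$.
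\end{proof}

\begin{remark}[Assumption (H) cannot be deleted from (ii)]
Let $n=2$, $\lambda_->0$, $\bar\mu=(m/2,m/2)$ and $S(\mu)=-|\mu-\bar\mu|^2|\mu+\bar\mu|^2$. Take $h^b\equiv1$ and
\[
h^a(\mu)=1-\varepsilon(\mu^1+\mu^2)+\varepsilon^2(S(\mu)-S(0)),
\]
which is positive and decreasing in each spread for small $\varepsilon>0$. Choose a constant $Z$ such that $f_{q(Z)}-S$ is constant, and let $B=I_T(Z)-g^1-g^2$.

Consider any division of $B$ with an efficient equilibrium $(\mu,\lambda)$, represented by $Z^1,Z^2$. By \eqref{eq:team}, $\mu_t\in\{\pm\bar\mu\}$. By uniqueness in Lemma \ref{lem:bsde}, $Z^1+Z^2=Z$. Each $f_{q(Z^i_t)}$ equals $x^i_tS$ plus an affine function. The first-order conditions and $Z^1+Z^2=Z$ make both affine parts constant, and optimality gives $x^i_t\ge0$. So $(-\mu,\lambda)$ has the same representation, and it is a second equilibrium by Lemma \ref{lem:nash}.
\end{remark}

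\subsection{Contracts without equilibrium}

\begin{theorem}\label{thm:thin}
Assume \emph{(H)}, and that $w^a$ or $w^b$ has at least two nonzero entries. For each $d\ge0$, the set $\{\xi:\NE(\xi,d)\ne\emptyset\}$ is nowhere dense in $(L^2)^n$. For each $B\in L^2$, its intersection with $\{\xi:\sum_i\xi^i=B\}$ is nowhere dense in that affine space.
\end{theorem}

\begin{proof}
\emph{Step 1: a static zero-sum game without equilibrium.}
Fix $s$ as in the assumption. After relabeling the makers and reflecting spreads, assume $w^s_1,w^s_2>0$. Let $U(\mu)=h^s(\mu)-x_1\mu^1-x_2\mu^2$. Give maker $1$ the payoff $U-\sum_{j\ge3}\mu^j$, maker $2$ the payoff $-U$, and maker $j\ge3$ the payoff $\mu^j$.

In equilibrium $\mu^j=m$ for $j\ge3$, so we regard $U$ as a function of $(\mu^1,\mu^2)$. Choose $x_1,x_2$ such that
\[
U(m,0)=U(-m,0),\qquad\partial_2U(m,0)=-\partial_2U(-m,0).
\]
By strict convexity, $\partial_2U(m,0)>0$, the difference $U(m,t)-U(-m,t)$ has the sign of $t$, and the best responses of maker $1$ lie in $\{\pm m\}$. If $\mu^1=m$, maker $2$ chooses $\mu^2<0$, and then maker $1$ strictly prefers $-m$. The case $\mu^1=-m$ is symmetric. So there is no equilibrium.

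Let $\bar q^i$ be the coefficient vectors of these payoffs and $\bar Z=(Z[\bar q^i])_{i\le n}$. The components of $\bar Z$ sum to zero. By compactness of the action sets, the sensitivity profiles whose static game has an equilibrium form a closed set, and it is a cone because the intensity part always has one. Hence there is $\gamma>0$ such that, for every $t>0$, this set is at distance at least $\gamma t$ from $t\bar Z$.

\emph{Step 2: perturbing a contract.}
Fix $\xi$ and $\varepsilon>0$, and put $\gamma'=\gamma e^{-n\lambda_0T/2}$. For $\tau\in(0,T)$ let
\[
Z^\tau_t=\varepsilon\tau^{-1/2}\bar Z\,\mathbf 1_{\{t>T-\tau\}},\qquad\xi^\tau=\xi+I_T(Z^\tau).
\]
This contract has the same pool as $\xi$, and $\|\xi^\tau-\xi\|_{L^2}=\varepsilon|\bar Z|$. It suffices to show that, for small $\tau$, no $\xi'$ with $\|\xi'-\xi^\tau\|_{L^2}\le\gamma'\varepsilon/2$ has an equilibrium.

Suppose $\alpha\in\NE(\xi',d)$, with sensitivities $Z=(Z^i)_i$. Define $\Delta\ge0$ by $\Delta^2=\E^0\int_{T-\tau}^T|Z_t-Z^\tau_t|^2dt$. With $\PP^0$-probability $e^{-n\lambda_0T}$ no maker submits an order, and then $\zeta^\alpha=\infty$. Lemma \ref{lem:nash} and Step 1 therefore give $\Delta\ge\gamma'\varepsilon$.

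Apply the orthogonal projection $\Pi_\tau X=X-\E^0[X|\F_{T-\tau}]$ to \eqref{eq:rep}. The isometry and Cauchy--Schwarz give
\[
\Delta\le\|\Pi_\tau(\xi+g)\|_{L^2}+\gamma'\varepsilon/2+C\sqrt\tau\,(1+\Delta+\varepsilon|\bar Z|).
\]
The first term tends to $0$ with $\tau$, by martingale representation. Thus $\Delta<\gamma'\varepsilon$ for small $\tau$, uniformly in $\xi'$ and $\alpha$. This is a contradiction.
\end{proof}

\subsection{Rebates written on the closing book}

The contracts of Theorem \ref{thm:main}, like those of \cite{MX}, depend on the whole paths of the quotes. A contract on the closing book can imitate path dependence, because one maker can use his spread near the close to fix another's expected payment. Letting an indifferent player set a rival's payoff is an idea from repeated games \cite{EV}. The next lemma, proved in Appendix \ref{app:steer}, makes it work in the auction.

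\begin{lemma}\label{lem:steer}
Let $\ell\ge3$ be an integer, $\delta\in(0,T)$, and
\[
\varrho=(T-\delta)\wedge\inf\{t:\max_{j\le n}N^j_t\ge\ell-2\}.
\]
There are $k,\kappa_0>0$ with the following property. For each $j$ and each $\F_\varrho$-measurable $\Sigma$ with $|\Sigma|\le\kappa_0$, maker $j$ has a control on $(\varrho,T]$, with $\lambda^j=\lambda_0$, such that
\[
\E^\beta\big[\mathbf 1_{\{N^j_T=\ell\}}\sin(kX^j_T)\,\big|\,\F_\varrho\big]=\Sigma
\]
for every profile $\beta$ in which he uses this control.
\end{lemma}

\begin{theorem}\label{thm:book}
Let $d\ge0$, $y\in\R^n$ and $\varepsilon>0$. There are constants $\ell,k,\kappa$ and a stopping time $\varrho\le T$ with $\E^0[T-\varrho]\le\varepsilon$ such that the contract
\begin{equation}\label{eq:book}
\xi^i=y^i-g^i+\kappa\,\mathbf 1_{\{N^{i+1}_T=\ell\}}\sin(kX^{i+1}_T)\qquad(\text{indices modulo }n)
\end{equation}
has the following property. For every $\alpha\in\mathcal A$ and $x\in[-1,1]^n$, there is $\alpha'\in\NE(\xi,d)$ with $\alpha'=\alpha$ on $[0,\varrho]$ and $V^i(\xi,\alpha')=y^i+x^i$ for all $i$.
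\end{theorem}

\begin{proof}
In Lemma \ref{lem:steer}, take $\delta$ small and $\ell$ large, so that $\E^0[T-\varrho]\le\varepsilon$. Given $\alpha=(\mu,\lambda)$, define the quadratic scoring payment
\[
\Sigma^i=x^i+\int_0^\varrho(\lambda^i_t-\lambda_0)(dN^i_t-\lambda^i_tdt)+\int_0^\varrho c(\lambda^i_t)dt .
\]
Then $|\Sigma^i|\le C_0:=1+\lambda_+\ell+\frac32\lambda_+^2T$. Set $\kappa=C_0/\kappa_0$, which depends on neither $\alpha$ nor $x$. Let $\alpha'$ equal $\alpha$ on $[0,\varrho]$. Afterwards, let maker $i+1$ use the control of Lemma \ref{lem:steer} with target $\Sigma^i/\kappa$.

Let $\beta=(\beta^i,\alpha'^{-i})$, where $\beta^i$ has intensity $\hat\lambda$. Since $n\ge2$, maker $i+1$ has not deviated. So the last term of \eqref{eq:book} has conditional mean $\Sigma^i$ under $\PP^\beta$. The identity $(\lambda-\lambda_0)(\hat\lambda-\lambda)+c(\lambda)-c(\hat\lambda)=-\frac12(\hat\lambda-\lambda)^2$ yields
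\[
V^i(\xi,\beta)=y^i+x^i-\frac12\E^\beta\Big[\int_0^\varrho(\hat\lambda_t-\lambda^i_t)^2dt+\int_\varrho^T(\hat\lambda_t-\lambda_0)^2dt\Big].
\]
The expectation is nonnegative and vanishes for $\beta=\alpha'$.
\end{proof}

\begin{remark}
The contract \eqref{eq:book} has a cube of equilibrium payoffs. The uniqueness of the initial values and sensitivities in \cite[Theorem 1]{MX} must therefore be understood for a given equilibrium, as in \eqref{eq:rep}.
\end{remark}

\section{Exchange's problem: optimal pool and transaction fee}\label{sec:exchange}

Let $R\in\R^n$ be the reservation utilities, and set
\[
B_0=d(X^a_T+X^b_T)-|P^{cl}-P^*_T|^2 .
\]
Following \cite{MX}, the value of the exchange at fee $d$ is
\begin{equation}\label{eq:rho}
\rho(d)=\inf\Big\{\E^\alpha\Big[\sum_i\xi^i-B_0\Big]:\ \xi\in(L^2)^n,\ \alpha\in\NE(\xi,d),\ V^i(\xi,\alpha)\ge R^i\text{ for all }i\Big\}.
\end{equation}

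\subsection{The reduced HJB equation}

The state is $x_t=(p_t,\pi_t,o_t,K_t)$. It consists of the prices $p_t=(P^*_t,P^1_t,\dots,P^n_t)$, the indicative clearing price, the net market order and the depth:
\[
\pi_t=\frac{o_t+K^0P_0+\sum_iK^iX^i_t}{K_t},\qquad o_t=X^a_t-X^b_t,\qquad K_t=K^0+\sum_iK^iN^i_t .
\]
It takes values in $\mathcal S=\R^{n+3}\times[K^0,\infty)$, and we write $p=(p^0,\dots,p^n)$. An order of maker $i$, and a market order of signed size $r$, move the state respectively to
\[
\mathsf j^i(x)=\Big(p,\frac{K\pi+K^ip^i}{K+K^i},o,K+K^i\Big),\qquad x\oplus r=\Big(p,\pi+\frac rK,o+r,K\Big).
\]
Market clearing gives $B_0+\sum_ig^i=G(x_T)+d(X^a_T+X^b_T)$, where
\[
G(x)=(\pi-p^0)\big(o-K^0(\pi-P_0)\big)-(\pi-p^0)^2 .
\]
With $\epsilon_a=1$, $\epsilon_b=-1$ and $\eta'=\eta d$, define
\begin{align*}
\mathsf D^i\varphi&=\varphi(t,\mathsf j^i(x))-\varphi(t,x),\\
\mathsf D^s\varphi&=\int\Big(\eta\big[\varphi(t,x\oplus\epsilon_sr_t(e))-\varphi(t,x)\big]+\eta'r_t(e)\Big)\nu^s(de),\\
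\mathcal H[\varphi]&=\max_{\mu\in\M}\Big\{\sum_{i=1}^n\mu^i\partial_{p^i}\varphi+\sum_{s=a,b}h^s(\mu)\mathsf D^s\varphi\Big\}+\sum_{i=1}^n\max_{\lambda\in[\lambda_-,\lambda_+]}\big\{\lambda\mathsf D^i\varphi-c(\lambda)\big\}.
\end{align*}
The HJB equation is
\begin{equation}\label{eq:hjb}
\partial_t\varphi+\tfrac{\sigma^2}2\Delta_p\varphi+\mathcal H[\varphi]=0\quad(t<T),\qquad\varphi(T,\cdot)=G .
\end{equation}
Let $\langle x\rangle=1+|p|^2+\pi^2+o^2$. We call a solution \emph{classical} if $\varphi$ and $\nabla_p\varphi$ are continuous on $[0,T]\times\mathcal S$ and bounded by $C\langle x\rangle$, and if $\varphi$ is $C^{1,2}$ in $(t,p)$ for $t<T$ and each fixed $(\pi,o,K)$. The next lemma is proved in Appendix \ref{app:hjb}.

\begin{lemma}\label{lem:hjb}
For each $(\eta,\eta')\in[0,\lambda_0]\times[0,\infty)$, equation \eqref{eq:hjb} has a unique classical solution. The value $\Upsilon(\eta,\eta')=\varphi(0,x_0)$ is locally Lipschitz in $(\eta,\eta')$.
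\end{lemma}

\subsection{Optimal rebates}

\begin{theorem}\label{thm:exchange}
Let $d\ge0$ and let $\varphi$ be the classical solution of \eqref{eq:hjb}.
\begin{itemize}
\item[(i)] We have $\rho(d)=\sum_iR^i-\varphi(0,x_0)$. The infimum is attained by the pair $(\xi,\alpha^*)$ of Theorem \ref{thm:main} with $y=R$ and pool
\[
B^*=d(X^a_T+X^b_T)-|P^{cl}-P^*_T|^2+\rho(d).
\]
This contract has moments of all orders, bounded uniformly over the measures $\PP^\alpha$. Under the assumptions of Theorem \ref{thm:main}(ii) or (iii), its equilibrium outcome is unique.
\item[(ii)] The infimum \eqref{eq:rho} is unchanged if $\xi$ must be a function of the closing book.
\item[(iii)] If $\iota$ is continuous and $d\,\iota(d)\to0$ as $d\to\infty$, then $\rho$ attains its minimum on $[0,\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $Y_t=\varphi(t,x_t)+d(X^a_t+X^b_t)$. Define $Z_t$ by evaluating at $(t,x_{t-})$ the functions
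\begin{equation}\label{eq:Z}
z^j=\sigma\partial_{p^j}\varphi,\qquad u^i=\mathsf D^i\varphi,\qquad u^s(e)=\varphi(t,x\oplus\epsilon_sr_t(e))-\varphi(t,x)+d\,r_t(e).
\end{equation}
All entries are bounded by $C\sup_t\langle x_t\rangle$, which has moments of all orders. Between arrivals only $p$ moves, so It\^o's formula applies there. Adding the jumps and using \eqref{eq:hjb} gives $dY_t=dI_t(Z)-H(Z_t)dt$. This is \eqref{eq:teambsde} for $B_0$. Hence $\mathcal V(B_0)=\varphi(0,x_0)$.

For any feasible pair in \eqref{eq:rho},
\begin{equation}\label{eq:cost}
\E^\alpha\Big[\sum_i\xi^i-B_0\Big]=\sum_iV^i(\xi,\alpha)-\mathcal J(B_0,\alpha)\ \ge\ \rho_0:=\sum_iR^i-\mathcal V(B_0).
\end{equation}
Since $\mathcal V(B_0+\rho_0)=\sum_iR^i$, Theorem \ref{thm:main} applies to this pool with $y=R$. It gives a feasible pair with $\sum_i\xi^i-B_0=\rho_0$. So $\rho(d)=\rho_0$.

The entries of the $Z^i$ are also bounded by $C\sup_t\langle x_t\rangle$. The Burkholder--Davis--Gundy inequality for the Brownian integrals, and a pathwise bound for the jump integrals, give all moments of $\xi$ under $\PP^0$. Cauchy--Schwarz transfers them to every $\PP^\alpha$.

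(ii) Apply Theorem \ref{thm:book} with $y=R$, $x=0$ and $\alpha=\alpha^*$. The resulting pair is feasible. By \eqref{eq:cost} and \eqref{eq:team}, its cost exceeds $\rho(d)$ by
\[
\E^{\alpha'}\!\int_\varrho^T\big[H(Z_t)-F(Z_t,\alpha'_t)\big]dt\le C\,\Big\|\int_\varrho^T(1+|Z_t|)dt\Big\|_{L^2}.
\]
As $\varepsilon\to0$, $\varrho\to T$ in probability, and this bound tends to $0$ by dominated convergence.

(iii) We must maximize the continuous function $d\mapsto\Upsilon(\eta,\eta d)$, where $\eta=\lambda_0\iota(d)$. It tends to $\Upsilon(0,0)$ at infinity. The identity $\mathcal V(B_0)=\varphi(0,x_0)$ holds for any investor rate $\eta>0$ and any fee, including zero. Also $\E^\alpha[X^a_T+X^b_T]\ge c_0\eta$ for all $\alpha$, with $c_0>0$ independent of $\eta$. Therefore
\[
\Upsilon(\eta,\eta d)\ge\Upsilon(\eta,0)+c_0\eta d\ge\Upsilon(0,0)+\eta(c_0d-C).
\]
This exceeds the limit at infinity when $d$ is large, so the maximum is attained.
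\end{proof}

\subsection{Financial interpretation}

\paragraph{The optimal pool.}
The exchange returns all fees to the makers and charges them the squared mispricing, up to a fixed amount. Its realized cost is then $\rho(d)$ almost surely. The pool depends only on the closing book, and the order history is used only to divide it.

\paragraph{Trading speed and spreads.}
Including his trading gain, maker $i$ receives for each order its marginal value $\mathsf D^i\varphi$ to the exchange and the makers together. His intensity is the projection of $\lambda_0+\mathsf D^i\varphi$ on $[\lambda_-,\lambda_+]$. In the setting of Theorem \ref{thm:main}(iii), at most one spread is interior at any time. Its owner is compensated for any deviation of the other spreads, which is why his payoff can be guaranteed.

\paragraph{Scope.}
Part (ii) of Theorem \ref{thm:exchange} relies on the exchange's choice among equilibria. Part (i) does not when Theorem \ref{thm:main}(ii) or (iii) applies. Both use risk neutrality and payments of either sign, and we make no claim under limited liability.

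\appendix

\section{Proof of Lemma \ref{lem:split}}\label{app:split}

Write $S=f_q-f_q(\mu^*)\le0$. Without (H), take any Borel maximizer and $q^i=q/n$. Then $S^i=S/n$ and (a) holds. From now on assume (H).

\emph{Step (a): choice of the maximizer.}
List the closed faces of $\M$ by increasing dimension. Take the first face on which $f_q$ attains its global maximum, and select a maximizer $\mu^*$ there by the measurable maximum theorem. This choice is Borel in $q$. No maximizer has fewer interior coordinates than $\mu^*$. Let $J=\{j:|\mu^{*j}|<m\}$.

If $x\ne0$ is supported in $J$, then $t\mapsto f_q(\mu^*+tx)$ is not convex. Indeed, a convex function with an interior maximum is constant, and an endpoint of the segment in $\M$ would then be a maximizer with fewer interior coordinates.

In particular, no such $x$ is orthogonal to both $w^a$ and $w^b$. So the vectors $(w^a_j,w^b_j)$, $j\in J$, are linearly independent. Hence $|J|\le2$, and $|J|\le1$ if $w^a,w^b$ are linearly dependent. If $|J|=2$, choosing $x$ with $w^b\cdot x=0$ shows that $q_a<0$. Likewise $q_b<0$.

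For $j\notin J$, the function $D_j(\mu)=|\mu^j-\mu^{*j}|$ is affine on $\M$. With $h=h^a+h^b$, set
\[
\Psi(\mu)=h(\mu)-h(\mu^*)-\nabla h(\mu^*)\cdot(\mu-\mu^*)+\sum_{j\notin J}D_j(\mu)\ \ge0 .
\]
If $\Psi(\mu)=0$, then $\mu-\mu^*$ is supported in $J$ and, by strict convexity, orthogonal to $w^a$ and $w^b$. So $\Psi$ vanishes only at $\mu^*$.

Up to constants, $\Psi$ and the $D_j$ are of the form $f_{q'}$, with coefficients $q'$ bounded and Borel in $q$. We define each $S^i$ below as a combination of $S$, $\Psi$ and the $D_j$, and $q^i$ as the same combination of their coefficient vectors. The formulas give $\sum_iq^i=q$ and $|q^i|\le C(1+|q|)$.

\emph{Step (b): the case $|J|\le1$.}
Let $k$ be the element of $J$, or $k=1$ if $J$ is empty. Take $\kappa=C(1+|q|)$ such that $S-\Psi$ is $(\kappa-1)$-Lipschitz on $\M$ for the $\ell^1$ norm. Define
\[
S^k=S-\Psi+\kappa\sum_{j\ne k}D_j,\qquad S^j=\frac{\Psi}{n-1}-\kappa D_j\quad(j\ne k).
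\]
Then
\[
S^k(\mu^{*k},\mu^{-k})\ge\sum_{j\ne k}D_j(\mu)\ge0,\qquad S^j(\mu^{*j},\mu^{-j})=\frac{\Psi(\mu^{*j},\mu^{-j})}{n-1}\ge0 .
\]
If all these vanish, then $\mu^j=\mu^{*j}$ for $j\ne k$, and hence $\Psi(\mu)=0$. So the conclusion of (c) holds. In the situation of (a), $\sum_{i\in\mathcal C}S^i=S-\sum_{j\notin\mathcal C}S^j\le0$.

For (b), the deviation to $\mu^{*i}$ gives
\[
S^i(\mu)\ge S^i(\mu^{*i},\mu^{-i})-C|\delta|\ge-C|\delta|.
\]
Since $\sum_iS^i(\mu)\le0$, we obtain $|S^i(\mu)|\le nC|\delta|$. Here $C$ depends only on $n$, $m$ and $\max h^s$. If $\delta=0$, all the $S^i(\mu^{*i},\mu^{-i})$ vanish, so $\mu=\mu^*$.

\emph{Step (c): the case $J=\{k,l\}$ with $k<l$.}
Only (a) and (b) need proof. Define
\[
S^k=\frac Sn+\sum_{j\notin J}D_j,\qquad S^l=\frac Sn,\qquad S^j=\frac Sn-D_j\quad(j\notin J).
\]
In the situation of (a), $D_j=0$ for $j\notin\mathcal C\cup J$. So $\sum_{i\in\mathcal C}S^i\le|\mathcal C|S/n\le0$.

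For (b) we use a concave potential, as in \cite{Ney}. Let $\Pi=S/n-\sum_{j\notin J}D_j$. Since $q_a,q_b<0$, it is $C^1$ and concave. It is nonpositive, and it vanishes only at $\mu^*$ because $S$ is strictly concave in $(\mu^k,\mu^l)$. Moreover $\partial_iS^i=\partial_i\Pi$ and $|S^i|\le-\Pi$.

At an equilibrium $\mu$ of the perturbed game, $\partial_i(\Pi+f_{\delta^i})(\mu)\,(\mu^{*i}-\mu^i)\le0$ for each $i$. Summing and using concavity gives
\[
-\Pi(\mu)\le\nabla\Pi(\mu)\cdot(\mu^*-\mu)\le C|\delta|,
\]
with $C$ independent of $q$. This proves (b). \qed

\section{Proof of Lemma \ref{lem:steer}}\label{app:steer}

We drop the index $j$ and write $\mathrm i=\sqrt{-1}$. Let $\tau$ be the time of the maker's $(\ell-1)$th order. Let $\tau'$ be the later of $\varrho$ and the time of his $(\ell-2)$th order. These times are infinite if the order does not occur. Since $N_\varrho\le\ell-2$, we have $\varrho\le\tau'<\tau$ when $\tau$ is finite.

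For $\vartheta\in[-1,1]$, consider the control with $\lambda=\lambda_0$ and
\[
\mu=0\ \text{ on }(\varrho,\tau],\qquad\mu=\vartheta m\cos\Theta\ \text{ on }(\tau,T],\qquad\Theta=k(X_\tau+P_\tau).
\]
Whatever the other controls, after $\varrho$ the process $N$ is Poisson of rate $\lambda_0$ and $W-\int\mu\,dt/\sigma$ is a Brownian motion, both with respect to $(\F_t)$. Their increments are therefore independent of each other and of the past.

Let $\psi=\mathbf 1_{\{N_T=\ell\}}\sin(kX_T)$. It follows that $\Gamma(\vartheta)=\E^\beta[\psi|\F_\varrho]$ is a Borel function of $(\vartheta,\varrho,N_\varrho,X_\varrho,P_\varrho)$. This function is continuous in $\vartheta$ and does not depend on the other controls.

Put $\gamma=\sigma^2k^2/2$ and $u=T-\tau$. On $\{\tau<T\}$, the event that exactly one more order arrives, at time $\tau+s$, has density $\lambda_0e^{-\lambda_0u}$ in $s$. In that case $X_T=X_\tau+P_{\tau+s}$. With $\mu=\vartheta m\cos\Theta$, we get
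\begin{align*}
\E^\beta[\psi|\F_\tau]&=\lambda_0e^{-\lambda_0u}\operatorname{Im}\Big(e^{\mathrm i\Theta}\int_0^ue^{-(\gamma-\mathrm ik\mu)s}ds\Big)\\
&=\lambda_0e^{-\lambda_0u}\Big(\frac{\sin\Theta}\gamma+\frac{\vartheta km}{2\gamma^2}(1+\cos2\Theta)+\mathcal R\Big),\qquad
|\mathcal R|\le\frac{k^2m^2}{\gamma^3}+\frac{e^{-\gamma u}}\gamma .
\end{align*}

Given $\F_{\tau'}$, the time $\tau$ has density at most $\lambda_0$ on $(\tau',T)$. Also $\Theta=k(X_{\tau'}+2P_\tau)$, and $P$ has no drift on $(\tau',\tau]$. Hence
\[
\big|\E^\beta[e^{\mathrm i\Theta}|\F_{\tau'},\tau]\big|=e^{-4\gamma(\tau-\tau')},\qquad
\big|\E^\beta[e^{2\mathrm i\Theta}|\F_{\tau'},\tau]\big|=e^{-16\gamma(\tau-\tau')}.
\]
After integration in $\tau$, each of the factors $\sin\Theta$, $\cos2\Theta$ and $e^{-\gamma u}$ contributes $O(1/\gamma)$. Finally, $\E^\beta[\mathbf 1_{\{\tau<T\}}e^{-\lambda_0u}|\F_\varrho]=\PP^\beta(N_T=\ell-1|\F_\varrho)$. So, uniformly in $\vartheta$ and in the state at $\varrho$,
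\[
\Gamma(\vartheta)=\vartheta\,\frac{2\lambda_0m}{\sigma^4k^3}\,\PP^\beta(N_T=\ell-1|\F_\varrho)+O(k^{-4}).
\]

The probability is at least $e^{-\lambda_0T}\min_{1\le r<\ell}(\lambda_0\delta)^r/r!>0$. For large $k$ there is therefore a deterministic $\kappa_0>0$ with $\Gamma(-1)\le-\kappa_0$ and $\Gamma(1)\ge\kappa_0$. Take for $\vartheta$ the smallest root of $\Gamma(\vartheta)=\Sigma$. It is $\F_\varrho$-measurable, so the control is predictable. \qed

\section{Proof of Lemma \ref{lem:hjb}}\label{app:hjb}

\emph{Step (a): a mild solution.}
Let $\mathsf P_s$ be the semigroup of $\frac{\sigma^2}2\Delta_p$. If $|f|\le\langle x\rangle$, differentiating the Gaussian kernel gives
\begin{equation}\label{eq:heat}
|\nabla_p^r\mathsf P_sf(x)|\le Cs^{-r/2}\langle x\rangle,\qquad r=0,1,2,\quad0<s\le T .
\end{equation}
Consider the Banach space of functions $u$ on $[0,T]\times\mathcal S$, with $u$ and $\nabla_pu$ continuous, for which
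\[
\|u\|=\sup_{t,x}e^{-A(T-t)}\frac{|u(t,x)|+|\nabla_pu(t,x)|}{\langle x\rangle}<\infty .
\]
For such $u$, the function $\mathcal H[u]$ is continuous, since $\theta$ is. The jump maps increase $\langle x\rangle$ by at most a constant factor. Hence
\[
|\mathcal H[u]-\mathcal H[u']|(t,x)\le Ce^{A(T-t)}\|u-u'\|\langle x\rangle ,
\]
with $C$ independent of $A$, $\eta\le\lambda_0$ and $\eta'$. Define
\[
\mathcal Tu(t)=\mathsf P_{T-t}G+\int_t^T\mathsf P_{s-t}\mathcal H[u](s)\,ds .
\]
The first term is a quadratic polynomial in $x$. By \eqref{eq:heat} and dominated convergence, $\mathcal T$ preserves the space. Its Lipschitz constant is at most $C\int_0^Ts^{-1/2}e^{-As}ds$, which is below $1/2$ for large $A$. Let $\varphi$ be its fixed point.

On bounded sets, $\mathcal T$ is Lipschitz in $(\eta,\eta')$. As the contraction constant is uniform, $\varphi$ is locally Lipschitz in these parameters. By It\^o's formula for Brownian motion, every classical solution is a fixed point of $\mathcal T$. This gives uniqueness.

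\emph{Step (b): regularity in $\pi$.}
Let $\varphi_r$ be the translate of $\varphi$ by $r$ in the variable $\pi$. For $\varepsilon\le1$, set $\omega(\varepsilon)=\sup_{|r|\le\varepsilon}\|\varphi_r-\varphi\|$, which is finite. Each jump map turns a translation by $r$ in $\pi$ into a translation of size at most $|r|$. So, for $|r|\le\varepsilon$, translating $\mathcal H[\varphi]$ changes it by at most $Ce^{A(T-t)}\omega(\varepsilon)\langle x\rangle$.

These translations commute with $\mathsf P_s$. The estimate of Step (a) gives $\omega(\varepsilon)\le C\varepsilon+\frac12\omega(\varepsilon)$ for large $A$. Thus $\varphi$ is locally Lipschitz in $\pi$, uniformly in $t$.

\emph{Step (c): classical regularity.}
For $|f|\le\langle x\rangle$ and $|p-p'|\le1$, \eqref{eq:heat} bounds the increment of $\nabla_p\mathsf P_sf$ between $p$ and $p'$ by
\[
C\min(s^{-1/2},s^{-1}|p-p'|)\langle x\rangle\le Cs^{-3/4}|p-p'|^{1/2}\langle x\rangle .
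\]
This is integrable in $s$. So $\nabla_p\varphi$ is locally $\frac12$-H\"older in $p$, uniformly in $t$. By Step (b), the nonlocal terms are locally Lipschitz in $p$.

For fixed $(\pi,o,K)$, the source $\mathcal H[\varphi]$ is therefore continuous, of quadratic growth, and locally H\"older in $p$ uniformly in $t$. For such a source and polynomial terminal data, the Duhamel formula defines a $C^{1,2}$ solution of the inhomogeneous heat equation \cite[Chapter 1, Theorem 12]{Fr}. Since $\varphi=\mathcal T\varphi$, it solves \eqref{eq:hjb} classically. \qed

\end{document}
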